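\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bR}{\bar{\mathcal{R}}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\proofpart}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Armijo-like algorithms across critical values:\\ lower bounds on complexity and length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bensaid estimated the complexity and the length of an explicit-implicit Armijo algorithm (EIA) in terms of the number $s$ of critical values, and asked for a better treatment of the transitions between these values. We answer this question for $L$-smooth, analytic, radially unbounded functions with initial gap at most $\Delta$. If $\|\nabla\R\|^2\ge w(\R-\R^*)$, EIA finds an $\epsilon$-critical point with $O\big(L\int_0^\Delta dt/(w(t)+\epsilon^2)\big)$ evaluations, plus a logarithmic start-up cost. We prove a matching lower bound for all randomized first-order algorithms in unrestricted dimension, when $w(0)=0$ and the Lipschitz constant of $w$ is at most a small absolute multiple of $L$. Since $w$ need not be monotone, this gives the optimal dependence on $s$. The transitions can be dropped from the complexity, but they dominate the length. For {\L}ojasiewicz exponent $1/2$, condition number at least $8$, Armijo constant at most $1/2$ and $s\ge2$, the worst-case length of EIA has exact order $\exp\sqrt{\frac{s-1}{2}\ln f_2\,\ln(1/\epsilon)}$, where $f_2$ is the growth factor of the time step. This disproves the previously stated length bound.
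\end{abstract}

\section{Introduction}

Training a neural network means minimizing a non-convex loss $\R:\Rb^N\to\Rb$. The realistic target is an $\epsilon$-critical point, that is, a point with $\|\nabla\R(\theta)\|\le\epsilon$. When $\R$ is analytic and its sublevel sets are bounded, the gradient can be small only near a discrete set of levels. We study how much an algorithm can gain from this structure.

Throughout, $\theta_0=0$, $\R^*=\inf\R$, and
\[
\bR=\R-\R^*,\qquad \bR(\theta_0)\le\Delta,\qquad \mathcal S=\{\theta:\bR(\theta)\le\Delta\}.
\]
A function is $L$-smooth if its gradient is $L$-Lipschitz.

\paragraph{Armijo-like algorithms}
Let $g_k=\nabla\R(\theta_k)$ and $\theta_{k+1}=\theta_k-\eta_kg_k$. Fix $\lambda\in(0,1)$ and $f_1,f_2>1$. The Armijo condition \cite{armijo} and the semi-implicit condition of Bensaid \cite{bensaid} are
\begin{align}
\R(\theta_k)-\R(\theta_{k+1})&\ge\lambda\eta_k\|g_k\|^2,\label{A}\\
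\R(\theta_k)-\R(\theta_{k+1})&\ge\lambda\eta_k\|g_k\|\,\|g_{k+1}\|.\label{I}
\end{align}
The first trial step is $\eta_{init}$ for $k=0$ and $f_2\eta_{k-1}$ afterwards. It is divided by $f_1$ until it is accepted. \emph{Memory Armijo} requires \eqref{A}, and \emph{EIA} requires both conditions. Let $n_\epsilon$ be the first $n$ with $\|g_n\|\le\epsilon$.

\paragraph{The global {\L}ojasiewicz inequality}
Let $\R$ be analytic and radially unbounded. The set $V$ of critical values of $\bR$ in $[0,\Delta]$ is finite, say $|V|\le s$, and
\begin{equation}\label{KL}
\phi'\big(d(\bR(\theta),V)\big)\,\|\nabla\R(\theta)\|\ge1\qquad(\theta\in\mathcal S,\ \bR(\theta)\notin V)
\end{equation}
for some continuous concave $\phi$ with $\phi(0)=0$ and $\phi'>0$ on $(0,\infty)$ \cite{kurdyka,josz,bensaid}. Josz \cite{josz} used such an inequality to bound the length of gradient descent with small steps. For EIA, \cite[Theorem 3.1]{bensaid} states that, for some $m\le2s$ and every $\lambda'<\lambda$,
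\begin{equation}\label{claimed}
\sum_{k<n_\epsilon}\|\theta_{k+1}-\theta_k\|\le\frac m{\lambda'}\phi\Big(\frac\Delta m\Big)+m\sqrt{\frac{\Delta}{\lambda\min_k\eta_k}}.
\end{equation}
Division by $\epsilon\min_k\eta_k$ then gives a complexity bound. The last term of \eqref{claimed} accounts for the transitions between critical values. It contributes $sL^{3/2}\sqrt\Delta/\epsilon$ to the complexity, and its improvement is left open in \cite{bensaid}. There, $s$ and $\phi$ refer to a neighborhood of the iterates. We use $\mathcal S$, so that the class of functions does not depend on the algorithm.

\paragraph{Known lower bounds}
Several classical assumptions fit one definition. It is a bound on the least slope of each level set, a quantity studied in \cite{kurdyka,talweg}.

\begin{definition}
A measurable $w:[0,\Delta]\to[0,\infty)$ is a \emph{profile} of $\R$ if $\|\nabla\R\|^2\ge w(\bR)$ on $\mathcal S$.
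\end{definition}

Gradient descent is known to be optimal in the following cases.
\begin{itemize}
\item For $w=0$, Carmon, Duchi, Hinder and Sidford \cite{carmon} proved the lower bound $L\Delta\epsilon^{-2}$. It has recently been obtained in dimension seven \cite{zhou} and, up to logarithms, in dimension six \cite{ou}.
\item For the objective gap, Yue, Fang and Lin \cite{yue} treat linear $w$, which is the Polyak--{\L}ojasiewicz condition. Masiha, Kiyavash and Thiran \cite{masiha} treat power laws.
\end{itemize}
These profiles are monotone. The profile given by \eqref{KL} falls to zero and rises again at every intermediate critical value, so these results do not determine the role of $s$.

\medskip
This paper has two aims.
\begin{itemize}
\item In Section \ref{sec:complexity}, we show that the optimal complexity on $L$-smooth analytic functions has order $L\int_0^\Delta dt/(w+\epsilon^2)$, and that both Armijo algorithms attain it. The lower bound holds against randomized algorithms in unrestricted dimension, for every profile with $w(0)=0$ and Lipschitz constant at most $\kappa_1L$, where $\kappa_1$ is absolute. The transition term disappears from the complexity.
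\item In Section \ref{sec:length}, we find the exact order in $\epsilon$ of the worst-case length of EIA when $\phi(u)=2\sqrt{u/\mu}$, $L\ge8\mu$, $\lambda\le1/2$ and $s\ge2$. It is unbounded, so \eqref{claimed} fails, even in dimension one.
\end{itemize}

\section{Complexity under a global {\L}ojasiewicz inequality}\label{sec:complexity}

\subsection{The cost of the memory backtracking}

The upper bound is obtained by charging each step to the levels that it crosses. Transitions then need no separate treatment.

\begin{proposition}\label{upper}
Let $\R$ be $C^2$ and bounded below, with profile $w$ and $\|\nabla^2\R\|\le L$ on $\mathcal S$. Put $\eta^*=\frac{2(1-\lambda)}{f_1(1+2\lambda)L}$ and $k_0=\lceil\log^+_{f_2}(\eta^*/\eta_{init})\rceil$. Memory Armijo and EIA satisfy
\[
n_\epsilon\le k_0+\frac{10}{\lambda\eta^*}\int_0^\Delta\frac{dt}{w(t)+\epsilon^2}.
\]
They evaluate $(\R,\nabla\R)$ at no more than $1+n_\epsilon(1+\log_{f_1}f_2)+\log^+_{f_1}(\eta_{init}/\eta^*)$ points.
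\end{proposition}

\begin{proof}
The descent inequality, applied up to the first return to the level $\R(\theta_k)$, shows that $\theta_k-\eta g_k\in\mathcal S$ for $0\le\eta\le2/L$. At such a point the decrease is at least $\eta(1-L\eta/2)\|g_k\|^2$, and the gradient norm is at most $(1+L\eta)\|g_k\|$. Thus every $\eta\le f_1\eta^*$ satisfies \eqref{A} and \eqref{I}, as in \cite[Lemma 3.1]{bensaid}. By induction, $\eta_k\ge\min(f_2^k\eta_{init},\eta^*)$.

Let $r_k=\bR(\theta_k)$ and $k_0\le k<n_\epsilon$. On the segment $0\le\eta\le\eta^*$, the function $\bR$ takes every value in
\[
[r_k-\lambda\eta^*\|g_k\|^2,\ r_k]\subset[r_{k+1},r_k],
\]
and the gradient norm is at most $3\|g_k\|$. Hence $w+\epsilon^2\le10\|g_k\|^2$ on the smaller interval, and $\int_{r_{k+1}}^{r_k}dt/(w+\epsilon^2)\ge\lambda\eta^*/10$. Summing proves the first claim. If $j$ trials are rejected in $n\ge1$ iterations, then $\eta_{init}f_2^{n-1}f_1^{-j}=\eta_{n-1}\ge\min(\eta_{init},\eta^*)$. This proves the second.
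\end{proof}

\subsection{A chain with a single front}

As in \cite{carmon}, our hard function reveals one coordinate per query. As in \cite{yue}, its coordinates have different scales. A non-monotone profile raises a new difficulty. If only neighboring coordinates interact, distant parts of the chain can be completed independently, and this may produce a small gradient at a level where $w$ is large. We prevent it by weighting the links with a nonincreasing sequence, chosen by isotonic regression.

Fix a smooth $\chi:\Rb\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

\begin{lemma}\label{chain}
There are absolute constants $\kappa\in(0,1]$ and $C$ with the following property. Let $b_1,\dots,b_T>0$ satisfy $\frac9{10}\le b_{j+1}/b_j\le\frac{10}9$, and put $t_i=\frac32\sum_{j=i}^Tb_j$. There are $\tau>0$ and a $C$-smooth $H:\Rb^T\to[0,\infty)$ such that $G=H-\frac12\|\cdot\|^2$ has a bounded gradient and:
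\begin{itemize}
\item[(a)] $H(0)=t_1+\frac98b_1$, and $H$ has exactly one zero $z^*$, near which it is $C^2$ with $\nabla^2H\succeq \mathrm{Id}$;
\item[(b)] at every point, either $\|\nabla H\|^2\ge\kappa H$, or $\|\nabla H\|^2\ge\kappa(b_i+|H-t_i|)$ for some $i\le T$;
\item[(c)] for $1\le k\le T$, on the set $O_k=\{z:|z_j|<\tau\text{ for all }j\ge k\}$, we have $H\ge t_k$, and $G$ depends only on $z_1,\dots,z_k$.
\end{itemize}
\end{lemma}

\begin{proof}
There are three parts.

\proofpart{Part 1: construction.}
Define
\[
h(x)=\tfrac32\sin^2\big(\tfrac\pi3\min\{|x-1|,\tfrac32\}\big),\qquad v(x)=\tfrac12\big(|x-1|-\tfrac54\big)_+^2.
\]
Both have Lipschitz derivatives, and $h'v'\ge0$, $h\le\frac32$, $h(0)=\frac98$, $h''(1)=\pi^2/3$. We have $v'^2=2v$. Also, $h'^2+v'^2$ is at least a constant times $h$, since $h'$ vanishes only at $1$ and where $|v'|\ge\frac14$. Hence there is $\kappa_0>0$ with
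\begin{equation}\label{hv}
p^2h'^2+v'^2\ge\kappa_0(p^2h+v)\qquad(0\le p\le1).
\end{equation}
For $z\in\Rb^T$, write $x_j=z_j/\sqrt{b_j}$, $h_j=h(x_j)$ and $v_j=v(x_j)$. Set
\[
e_0=b_1h_1,\qquad e_j=b_jh_j+b_{j+1}h_{j+1}\quad(1\le j<T),\qquad e_T=2b_Th_T,
\]
\[
H_0(z)=e_0+\sum_{j=1}^Tb_jv_j+\min_{1\ge p_1\ge\dots\ge p_T\ge0}\ \sum_{j=1}^T\Big[p_je_j+\frac{b_j}2(1-p_j)(3-p_j)\Big].
\]
From now on $p$ is the minimizer, and $p_0=1$. It is the projection of $(2-e_j/b_j)_j$ onto a convex set in the norm $\|y\|_b^2=\sum b_jy_j^2$. In particular it is unique, so $H_0$ is differentiable, with
\begin{equation}\label{gradH}
\partial_jH_0=\sqrt{b_j}\,\big[\pi_jh'(x_j)+v'(x_j)\big].
\end{equation}
Here $\pi_j=p_{j-1}+p_j$ for $j<T$, and $\pi_T=p_{T-1}+2p_T$.

We have $\|z-z'\|=\|x-x'\|_b$. Projections are nonexpansive and neighboring weights are comparable, so $x\mapsto\pi$ is Lipschitz for $\|\cdot\|_b$ with an absolute constant. Since $\pi_j$ and $h'$ are bounded, $\nabla H_0$ is Lipschitz with an absolute constant too. Moreover $\nabla H_0(z)-z$ is bounded, because $v'(x)-x$ is.

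The only zero of $H_0$ is $z^*=(\sqrt{b_j})_j$. Near it, $e_j\le b_j$ for $j\ge1$, so $p\equiv1$ and $H_0=\sum_{j\ge0}e_j$. There the Hessian is diagonal, with entries at least $2h''(x_j)\ge1$.

\proofpart{Part 2: the gradient controls the level.}
Put $E=\sum_jb_j(p_{j-1}^2h_j+v_j)$. By \eqref{hv} and \eqref{gradH}, $\|\nabla H_0\|^2\ge\kappa_0E$. Let $i$ be the first index with $p_i<1$. If there is none, take $i=T+1$ and $t_{T+1}=0$.

Consider a maximal run $B$ of indices on which $p$ has a constant value $\bar p\in(0,1)$. This common value can be moved in both directions, so
\[
\sum_{j\in B}e_j=(2-\bar p)\sum_{j\in B}b_j\ge\sum_{j\in B}b_j.
\]
The run therefore contributes $\sum_Bb_j(\frac32-\frac12\bar p^2)$ to the minimum. Adding all contributions gives
\[
H_0-t_i=\sum_{j=0}^{i-1}e_j+\sum_{j=1}^Tb_jv_j-\frac12\sum_{j=i}^Tb_jp_j^2 .
\]
Since $p$ is nonincreasing, we also have
\begin{equation}\label{front}
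\sum_{j=0}^{i-1}e_j+\sum_{j=i}^Tb_jp_j^2\le\sum_{j=0}^Tp_j^2e_j\le3E .
\end{equation}
Thus $|H_0-t_i|\le4E$.

If $i\le T$, then $p_i$ can be increased on its own, so
\[
(2-p_i)b_i\le e_i\le b_ih_i+\tfrac53b_i.
\]
Hence $h_i\ge\frac16$ or $p_i\ge\frac16$. As $b_ih_i\le E$ and $b_ip_i^2\le3E$ by \eqref{front}, we get $b_i\le108E$. Let $D=b_i+|H_0-t_i|$ if $i\le T$, and $D=H_0$ otherwise. We have proved
\begin{equation}\label{D}
\|\nabla H_0\|^2\ge\kappa_0D/112.
\end{equation}

\proofpart{Part 3: hiding the later coordinates.}
Take $\tau$ so small that $|z_j|\le2\tau$ implies $h_j\ge\frac{20}{19}$ and $v_j=0$. On $O_k$ we then have $e_j\ge2b_j$ for $j\ge k$, so $p_j=0$ for $j\ge k$. Consequently $H_0\ge t_k$ on $O_k$, and $H_0$ depends there only on $z_1,\dots,z_k$. The case $k=1$ gives $H_0(0)=t_1+\frac98b_1$. Define
\[
H(z)=H_0(z)+\tfrac12\sum_jz_j^2\chi(z_j/\tau).
\]
This function satisfies (a) and (c). The Hessian of the added term is bounded by an absolute constant, and the term tends to $0$ in $C^1(\Rb^T)$ as $\tau\to0$. On its support some $h_j\ge1$, so $D\ge\min_jb_j$. For small $\tau$, it therefore reduces the gradient norm by at most a half and at most doubles $D$. Now (b) follows from \eqref{D}.
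\end{proof}

\subsection{Complexity result}

Let $\mathcal F(L,\Delta,w)$ be the class of $L$-smooth, analytic, radially unbounded functions, in any dimension, with $\bR(0)\le\Delta$ and profile $w$. A query at $\theta$ returns $(\R(\theta),\nabla\R(\theta))$ exactly. For a class $\mathcal F$, let $Q_\epsilon(\mathcal F)$ be the least number of queries with which a measurable randomized algorithm returns an $\epsilon$-critical point of each member with probability at least $1/2$. The algorithm may know $\epsilon$, the class and the dimension.

\begin{theorem}\label{lower}
There are absolute constants $\kappa_1\in(0,\frac18]$ and $\kappa_2,\kappa_3>0$ with the following property. Let $L,\Delta,\epsilon>0$, and let $w:[0,\Delta]\to[0,\infty)$ be $\kappa_1L$-Lipschitz with $w(0)=0$. Then
\[
\kappa_2I-2\le Q_\epsilon\big(\mathcal F(L,\Delta,w)\big)\le\kappa_3(I+1),\qquad I=L\int_0^\Delta\frac{dt}{w(t)+\epsilon^2}.
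\]
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper} with $\lambda=\frac12$, $f_1=f_2=2$ and $\eta_{init}=\eta^*$. The first two parts below give a smooth hard function. The last two make it analytic.

\proofpart{Part 1: choice of the weights.}
Set $\Lambda=C+4$, $K=9/\kappa$, $\kappa_1=1/(15K\Lambda)$ and $\kappa_2=3/(5K\Lambda)$. A dilation of $\theta$ multiplies $L$, $w$ and $\epsilon^2$ by the same factor, so we may assume $L=\Lambda$. The Lipschitz constant of $w$ is then at most $1/(15K)<\kappa$. Extend $w$ continuously by constants outside $[0,\Delta]$, and put $W=w+\epsilon^2$.

Let $a_0=0$ and $a_{m+1}=a_m+\frac32KW(a_m)$. On $[a_m,a_{m+1}]$ we have $|W/W(a_m)-1|\le\frac1{10}$, so the integral of $1/W$ over this interval is at most $5K/3$. Define $T\ge-1$ by $a_{T+1}\le\Delta<a_{T+2}$. Then $T\ge\kappa_2I-2$. We may assume $T\ge1$, and we show that $T-1$ queries are not enough.

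Apply Lemma \ref{chain} with $b_j=KW(a_{T-j})$. Then $t_j=a_{T-j+1}$ and
\[
b_j\ge K\epsilon^2,\qquad W(t_j)\le\kappa b_j,\qquad H(0)\le a_T+\tfrac54KW(a_T)<\Delta.
\]
For an $N\times T$ matrix $U$ with orthonormal columns $u_1,\dots,u_T$, define
\[
F_U(\theta)=\tfrac12\|\theta\|^2+\chi(\|\theta\|/\rho)\,G(U^\top\theta).
\]
Since $\nabla G$ is bounded, the derivatives of the cutoff contribute $O(1)$ to the gradient and $O(1/\rho)$ to its Lipschitz constant as $\rho\to\infty$. So we can fix $\rho>\|z^*\|$, independently of $N$ and $U$, such that $F_U$ is $(\Lambda-1)$-smooth and
\begin{equation}\label{far}
F_U(\theta)\ge\Delta+1,\qquad\|\nabla F_U(\theta)\|\ge3\epsilon\qquad(\|\theta\|\ge\rho).
\end{equation}

For $\|\theta\|\le\rho$, write $z=U^\top\theta$ and $\theta_\perp=\theta-Uz$. Then
\[
F_U=H(z)+\tfrac12\|\theta_\perp\|^2,\qquad\|\nabla F_U\|^2=\|\nabla H(z)\|^2+\|\theta_\perp\|^2.
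\]
So the alternative (b) holds for $F_U$ on this ball. We have $w(t)<\kappa t$ for $t>0$, and $W(t)\le\kappa(b_i+|t-t_i|)$ for all $t$. Therefore
\begin{equation}\label{strict}
\|\nabla F_U(\theta)\|^2>w(F_U(\theta))\qquad(\|\theta\|\le\rho,\ \theta\ne Uz^*).
\end{equation}
If $\|\theta\|\le\rho$ and $z\in O_k$, then $F_U\ge t_k\ge b_k$. Either case of (b) then gives
\begin{equation}\label{big}
\|\nabla F_U(\theta)\|^2\ge\kappa\min_jb_j\ge9\epsilon^2.
\end{equation}

\proofpart{Part 2: a random rotation.}
This argument comes from \cite{woodworth,carmon}. Draw $U$ uniformly, and consider any randomized algorithm making $T$ queries $\theta^1,\dots,\theta^T$. Answer its $k$th query with $G(z)$ replaced by $G(z_1,\dots,z_k,0,\dots,0)$. Then $\theta^k$ depends only on the random seed and on $u_1,\dots,u_{k-1}$. Given these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $N-T$. By Markov's inequality,
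\[
\mathbb P\big(\exists\,k\le j\le T:\ \|\theta^k\|\le2\rho,\ |u_j\cdot\theta^k|\ge\tau\big)\le\frac{4\rho^2T^2}{\tau^2(N-T)}.
\]
Fix $N$ so that this is at most $1/10$. Outside this event, (c) shows that all the answers are those of $F_U$. By \eqref{far} and \eqref{big}, all $T$ queries of the true run then satisfy $\|\nabla F_U\|\ge3\epsilon$.

\proofpart{Part 3: analytic members of the class.}
Exact values of an analytic approximation of $F_U$ might reveal $U$, however close the approximation is. We mask this dependence with a random term. Let $\gamma_\sigma$ be the centered Gaussian kernel of variance $\sigma^2$, and let $P_\xi$ be the polynomial of degree at most $2T-1$ with coefficient vector $\xi$. Define
\[
\R_{U,\xi,\sigma}=F_U*\gamma_\sigma+e^{-\|\theta\|^2}P_\xi,
\]
with $F_U*\gamma_0=F_U$. We claim that, for some $\zeta>0$, this function belongs to $\mathcal F(\Lambda,\Delta,w)$ whenever $0<\sigma\le\zeta$ and $\|\xi\|\le\zeta$.

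Call it $\R$. It is analytic and radially unbounded, and it is $\Lambda$-smooth for small $\xi$. As $(\sigma,\xi)\to0$, the difference $\R-F_U$ tends to $0$ in $C^1(\Rb^N)$, and in $C^2$ on a small closed ball $\mathcal B$ centered at $Uz^*$. In particular $\R^*\to0$, and eventually $\bR(0)<\Delta$ and $\mathcal S\subset\{\|\theta\|\le\rho\}$.

On the compact set $\{\|\theta\|\le\rho\}\setminus\operatorname{int}\mathcal B$, the strict inequality \eqref{strict} passes to $\bR$. On $\mathcal B$ we eventually have $\nabla^2\R\succeq\frac12\mathrm{Id}$, and $\mathcal B$ contains the global minimizer. Hence $\|\nabla\R\|^2\ge\bR\ge w(\bR)$ on $\mathcal B$. This proves the claim. The same $\zeta$ works for all $U$, because the $F_U$ are rotations of one function.

Reduce $\zeta$ so that the gradient of $e^{-\|\theta\|^2}P_\xi$ has norm at most $\epsilon$ when $\|\xi\|\le\zeta$. Draw $\xi$ independently from a nondegenerate centered Gaussian law with $\mathbb P(\|\xi\|\le\zeta)\ge9/10$.

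\proofpart{Part 4: the approximation does not help the algorithm.}
Take an algorithm with at most $T-1$ queries, and let it query its output as well. Replace repeated or missing queries by fresh points whose answers are ignored. It now queries exactly $T$ distinct points, whatever answers it receives. Let $\mathcal E$ be the event that some returned gradient has norm at most $\epsilon$. Success implies $\mathcal E$.

For $\sigma=0$, the run can be simulated from the oracle of $F_U$ by drawing $\xi$. Part 2 therefore gives $\mathbb P(\mathcal E)\le2/10$.

Now fix $U$ and the seed. At any $T$ distinct points, the values and gradients of $e^{-\|\theta\|^2}P_\xi$ can be prescribed freely: use affine multiples of $\prod_{l\ne k}\|\theta-\theta^l\|^2$. They thus have a nondegenerate Gaussian density $\varphi_{\theta^1,\dots,\theta^T}$. A list $y$ of answers determines the queries $\theta^k(y)$, each through the earlier answers. By successive conditioning, the list has density
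\[
y\longmapsto\varphi_{\theta^1(y),\dots,\theta^T(y)}\big(y-A_\sigma(y)\big),
\]
where $A_\sigma(y)$ lists the values and gradients of $F_U*\gamma_\sigma$ at the points $\theta^k(y)$. As $\sigma\to0$, these densities converge pointwise to the density for $\sigma=0$. By Scheff\'e's lemma, they converge in $L^1$.

Dominated convergence over $U$ and the seed gives $\mathbb P(\mathcal E)\le3/10$ for some $\sigma\in(0,\zeta]$. Hence $\mathbb P(\mathcal E\mid\|\xi\|\le\zeta)\le1/3$. By Part 3, the algorithm succeeds with probability at most $1/3$ on some member of the class.
\end{proof}

\begin{remark}
Along a gradient line, the derivative of $\|\nabla\R\|^2$ with respect to $\R$ lies in $[-2L,2L]$. So the largest profile of a member of the class is automatically $2L$-Lipschitz between consecutive critical values. The theorem asks for this regularity on all of $[0,\Delta]$, with a smaller constant.
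\end{remark}

\subsection{Dependence on the number of critical values}

To prescribe the critical values, we use a family of functions of one variable. It serves again in Section \ref{sec:length}.

A \emph{hill} of height $j$ and curvature $a$ is a $C^1$ function on an interval of length $4\sqrt{j/a}$. It vanishes with its derivative at both ends, and its second derivative is $-a$ on the middle half and $a$ elsewhere. For $s\ge2$, a \emph{range} is made of finitely many adjacent hills with curvatures in $[\frac14,1]$, whose heights form the set $\{1,\dots,s-1\}$. It is continued on both sides, as a $C^1$ function, with second derivative $1$. Put $V_0=\{0,\dots,s-1\}$.

\begin{lemma}\label{hills}
Let $F$ be a range and $X\subset\Rb$ a finite set. There is an analytic, radially unbounded, $2$-smooth function $q$ with $(q,q')=(F,F')$ on $X$, whose set of critical values is $V_0$, and such that $q'^2\ge\frac14d(q,V_0)$ on $\Rb$.
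\end{lemma}

\begin{proof}
On a hill, $F'^2=2a\min(F,j-F)$, and on the two ends $F'^2=2F$. So $F'^2\ge\frac12d(F,V_0)$ everywhere. Add the critical points of $F$ to $X$. Let $q=F*\gamma_\sigma+e^{-x^2}P_\sigma$, where $P_\sigma$ is the polynomial of degree less than $2|X|$ that restores the values and derivatives on $X$. As $\sigma\to0$, we have $P_\sigma\to0$ and $q-F\to0$ in $C^1(\Rb)$. Thus $|q''|\le2$ for small $\sigma$.

Within distance $1$ of a critical point $x_0$ of $F$, the function $F''$ has constant sign and modulus at least $\frac14$. For small $\sigma$, we therefore have $|q''|\ge\frac18$ within distance $\frac12$ of $x_0$. Since $q'(x_0)=0$ and $q(x_0)\in V_0$, this gives $q'^2\ge\frac14|q-q(x_0)|$ there. Everywhere else $|F'|\ge\frac18$, so $q'^2\ge\frac34F'^2\ge\frac14d(q,V_0)$ for small $\sigma$. In particular, $q$ and $F$ have the same critical points.
\end{proof}

Let $\mathcal G(L,\Delta,s,\phi)$ be the class of $L$-smooth, analytic, radially unbounded functions, in any dimension, that satisfy $\bR(0)\le\Delta$, $|V|\le s$ and \eqref{KL}. Put
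\[
\ell=\frac\Delta{2s-1},\qquad\psi(u)=\phi'(u)^{-2},\quad\psi(0)=0,\qquad J=(2s-1)L\int_0^\ell\frac{du}{\psi(u)+\epsilon^2}.
\]
The points of $V$ and the midpoints between consecutive ones cut $[0,\Delta]$ into at most $2s-1$ closed intervals, which we call \emph{cells}. On each cell, $d(\cdot,V)$ is the distance to the endpoint that belongs to $V$.

\begin{corollary}\label{cor}
On $\mathcal G(L,\Delta,s,\phi)$, memory Armijo and EIA satisfy
\begin{equation}\label{notransition}
n_\epsilon\le k_0+\frac{10J}{\lambda\eta^*L}\le k_0+\frac{5(2s-1)}{\lambda\eta^*\epsilon}\,\phi\Big(\frac\Delta{2s-1}\Big).
\end{equation}
If $\psi$ is $\kappa_1L$-Lipschitz on $[0,\ell]$, then $\kappa_2J-2\le Q_\epsilon\big(\mathcal G(L,\Delta,s,\phi)\big)\le\kappa_3(J+1)$.
\end{corollary}

\begin{proof}
The function $w=\psi(d(\cdot,V))$ is a profile. Since $\psi$ is nondecreasing, $x\mapsto\int_0^xdu/(\psi+\epsilon^2)$ is concave. Jensen's inequality over the cells gives $I\le J$. The upper bounds follow from Proposition \ref{upper} and $\psi+\epsilon^2\ge2\epsilon/\phi'$.

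For the lower bound, take $w(t)=\psi(d(t,2\ell\mathbb Z))$, for which $I=J$. If $s=1$, then $\mathcal F(L,\Delta,w)\subset\mathcal G(L,\Delta,1,\phi)$, and Theorem \ref{lower} applies. If $s\ge2$, rescale and translate a function from Lemma \ref{hills}. This gives an $L$-smooth $\tilde q$ with $\tilde q(0)=0$, with critical values $2\ell V_0$, and with $\tilde q'^2\ge\frac L8d(\tilde q,2\ell\mathbb Z)$.

Let $\R\in\mathcal F(L,\Delta,w)$. Since $w$ is $2\ell$-periodic, wherever $\bR(\theta)+\tilde q(y)\le\Delta$ we have
\[
w(\bR+\tilde q)\le w(\bR)+\kappa_1L\,d(\tilde q,2\ell\mathbb Z)\le\|\nabla\R\|^2+\tilde q'^2 .
\]
The critical values of $\bR(\theta)+\tilde q(y)$ in $[0,\Delta]$ are therefore exactly $2\ell V_0$. On $[0,\Delta]$, the distances to $2\ell V_0$ and to $2\ell\mathbb Z$ agree, so $\R(\theta)+\tilde q(y)$ belongs to $\mathcal G(L,\Delta,s,\phi)$. An algorithm for this sum yields one for $\R$ with the same number of queries, and Theorem \ref{lower} concludes the proof.
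\end{proof}

\begin{remark}
Take $\phi(u)=cu^\alpha/\alpha$ with $0<\alpha\le\frac12$, and assume $2\ell^{1-2\alpha}\le\kappa_1Lc^2$. With $\epsilon_0=\ell^{1-\alpha}/c$, and up to factors depending only on $\alpha$,
\[
J\asymp\begin{cases}
L\Delta\,\epsilon^{-2}&\text{if }\epsilon\ge\epsilon_0,\\[2pt]
sL\,c^{1/(1-\alpha)}\,\epsilon^{-(1-2\alpha)/(1-\alpha)}&\text{if }\epsilon\le\epsilon_0,\ \alpha<\frac12,\\[2pt]
sL\,c^2\ln(1+\epsilon_0^2/\epsilon^2)&\text{if }\epsilon\le\epsilon_0,\ \alpha=\frac12.
\end{cases}
\]
The orders in $\epsilon$ are those of the classical {\L}ojasiewicz rates \cite{attouch}. The corollary shows that, in the worst case, every algorithm pays this cost $s$ times over. The last term of \eqref{notransition} has order $Lc\,s^{1-\alpha}\Delta^\alpha/\epsilon$, which is the sublinear dependence on $s$ sought in \cite{bensaid}. It has the same order as $J$ at $\epsilon=\epsilon_0$, so the coefficient of $1/\epsilon$ cannot be improved. It overestimates the complexity when $\epsilon/\epsilon_0$ is very large or very small.
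\end{remark}

\section{Length of the explicit-implicit Armijo algorithm}\label{sec:length}

The complexity bound did not need \eqref{I}. That condition was introduced to control the length
\[
\mathcal L_\epsilon=\sum_{k<n_\epsilon}\|\theta_{k+1}-\theta_k\|.
\]
In this section the iterates are those of EIA on a member of $\mathcal G(L,\Delta,s,\phi)$. For $0<\epsilon<1$, put
\[
\Gamma_s(\epsilon)=\exp\sqrt{\tfrac{s-1}2\,\ln f_2\,\ln(1/\epsilon)}.
\]

\subsection{Steps inside a cell and transitions}

Write $r_k=\bR(\theta_k)$ and $u_k=d(r_k,V)$. Step $k$ is a \emph{transition} if no cell contains $[r_{k+1},r_k]$. There are at most $2s-2$ transitions.

\begin{lemma}\label{length}
We have
\[
\mathcal L_\epsilon\le\frac{2s-1}\lambda\,\phi\Big(\frac\Delta{2s-1}\Big)+\sqrt{\frac{(2s-2)\Delta}\lambda\max_{k<n_\epsilon}\eta_k}.
\]
\end{lemma}

\begin{proof}
Inside a cell we follow \cite[Lemma 3.3]{bensaid}. By \eqref{A}, \eqref{I}, \eqref{KL} and concavity,
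\[
\lambda\|\theta_{k+1}-\theta_k\|\le\phi'\big(\max(u_k,u_{k+1})\big)\,|u_{k+1}-u_k|\le|\phi(u_{k+1})-\phi(u_k)|.
\]
These terms telescope in each cell, and Jensen's inequality gives the first term. For a transition, \eqref{A} gives
\begin{equation}\label{jump}
\|\theta_{k+1}-\theta_k\|^2\le\eta_k(r_k-r_{k+1})/\lambda.
\end{equation}
The Cauchy--Schwarz inequality gives the second term.
\end{proof}

It remains to find how large the memory can make the time step.

\begin{lemma}\label{steps}
Let $\phi(u)=2\sqrt{u/\mu}$. Then $\eta_k\le C'\,\Gamma_s(\epsilon)^2$ for $k<n_\epsilon$, where $C'$ depends only on $\mu,\Delta,s,\lambda,f_2$ and $\eta_{init}$.
\end{lemma}

\begin{proof}
Here $\|g_k\|^2\ge\mu u_k$. Put $Y_k=\ln^+(\lambda\mu\eta_k)$ and $Y=\max_{k<n_\epsilon}Y_k$. For a step inside a cell whose lower endpoint is in $V$, \eqref{A} gives $u_k\ge\lambda\mu\eta_ku_k$ with $u_k>0$. Thus $Y_k=0$.

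At most $s-1$ cells have their upper endpoint in $V$. Inside such a cell $u_k$ increases, and \eqref{I} gives $u_{k+1}\ge\lambda\mu\eta_k\sqrt{u_ku_{k+1}}$. Hence $u_{k+1}\ge e^{2Y_k}u_k$. After the first step of the cell with $Y_k>0$, \eqref{A} gives $u_{k+1}\ge\epsilon^2/\mu$. The sum of $Y_k$ over the later steps of the cell is therefore at most $\frac12\ln^+(\mu\Delta/\epsilon^2)$. Bounding these first steps and the transitions by $Y$, we obtain
\[
\sum_{k<n_\epsilon}Y_k\le(s-1)\ln(1/\epsilon)+3sY+O(1).
\]
On the other hand, $Y_{k+1}\le Y_k+\ln f_2$, so $Y_{k+1}^2-Y_k^2\le2Y_{k+1}\ln f_2$. Sum this up to an index where $Y$ is attained, and use $\eta_0\le\eta_{init}$. This gives
\[
Y^2\le2(s-1)\ln f_2\,\ln(1/\epsilon)+6sY\ln f_2+O(1).
\]
Therefore $Y\le2\ln\Gamma_s(\epsilon)+O(1)$.
\end{proof}

\subsection{Jumps between critical values}

While the iterates leave the top of a hill, every trial is accepted and the time step grows geometrically. If the next jump lands near the top of a lower hill, the growth continues.

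\begin{lemma}\label{example}
Fix $s\ge2$, $\lambda\le\frac12$, $f_1,f_2>1$ and $\eta_{init}>0$. There is $c'>0$ such that, for every small $\epsilon$, some function of one variable in $\mathcal G(2,s-1,s,4\sqrt{\cdot}\,)$ gives $\mathcal L_\epsilon\ge c'\,\Gamma_s(\epsilon)$. No trial step is rejected in this run.
\end{lemma}

\begin{proof}
We first define the trajectory. Let $M$ be large, and set $\eta_k=\eta_{init}f_2^k$. Put $j_m=\lceil M\sqrt m\,\rceil$ for $0\le m\le s-1$, and $n=j_{s-1}$. For $m\ge1$, the $m$th \emph{stage} consists of the indices $j_{m-1}\le k<j_m$. Define $\delta_n=0$ and, backwards in each stage,
\[
\delta_{j_m-1}=\eta_{j_m-1}^{-1/2},\qquad\delta_k=\frac{\delta_{k+1}}{1+\eta_k}\quad(j_{m-1}\le k<j_m-1).
\]
For large $M$, all $\delta_k\le1$, and $\delta_{j_m}\le\delta_{j_m-1}$. In the $m$th stage,
\[
\ln\frac1{\delta_k}\le\sum_{l=j_{m-1}}^{j_m-1}\ln(1+\eta_l)\le\frac{\ln f_2}2\,(j_m^2-j_{m-1}^2)+O(M)<\frac{\ln f_2}2(M+M_0)^2
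\]
for a constant $M_0$. We choose $M=\sqrt{2\ln(1/\epsilon)/\ln f_2}-M_0$, so that $\delta_k>\epsilon$ for all $k<n$. Set $\theta_0=0$ and $\theta_{k+1}=\theta_k+\eta_k\delta_k$.

We now build a range $F$. The point $\theta_k-\delta_k$ is constant during the $m$th stage. Place there the top of a hill of height $s-m$ and curvature $1$, so that
\[
F(\theta_k)=s-m-\tfrac12\delta_k^2,\qquad F'(\theta_k)=-\delta_k.
\]
The last step of the stage has length $\sqrt{\eta_{j_m-1}}$, which tends to infinity with $M$. So the gaps between these hills, and the gap between the last one and $\theta_n$, have length at least $4$. Hills of height $1$ can have any width in $[4,8]$, so they fill the gaps exactly. Then $F(\theta_n)=F'(\theta_n)=0$. Let $q$ be given by Lemma \ref{hills} with $X=\{\theta_0,\dots,\theta_n\}$. It belongs to the stated class.

We check that EIA accepts each step on $q$. For a step that is not the last of its stage, the decrease is
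\[
\tfrac12(\delta_{k+1}^2-\delta_k^2)=\tfrac12\eta_k\delta_k(\delta_k+\delta_{k+1})\ge\lambda\eta_k\delta_k\max(\delta_k,\delta_{k+1}).
\]
For the last step of a stage, the decrease is at least
\[
1-\tfrac12\delta_k^2\ge\lambda=\lambda\eta_k\delta_k^2\ge\lambda\eta_k\delta_k\delta_{k+1}.
\]
So \eqref{A} and \eqref{I} hold at every first trial. EIA therefore follows this trajectory, and $n_\epsilon=n$. Its final step has length
\[
\sqrt{\eta_{n-1}}\ge\sqrt{\eta_{init}/f_2}\;f_2^{M\sqrt{s-1}/2}\ge c'\,\Gamma_s(\epsilon).\qedhere
\]
\end{proof}

\subsection{Results}

\begin{theorem}\label{thlength}
Fix $s\ge2$, $\Delta,\mu>0$, $L\ge8\mu$ and $\phi(u)=2\sqrt{u/\mu}$. Fix the parameters of EIA, with $\lambda\le\frac12$. As $\epsilon\to0$,
\[
\sup_{\R\in\mathcal G(L,\Delta,s,\phi)}\mathcal L_\epsilon=\Theta\left(\exp\sqrt{\tfrac{s-1}2\,\ln f_2\,\ln(1/\epsilon)}\right),
\]
with constants depending on the fixed parameters. The lower bound holds in dimension one. The upper bound holds for every $\lambda\in(0,1)$.
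\end{theorem}

\begin{proof}
Lemmas \ref{length} and \ref{steps} give the upper bound. For the lower bound, take $\R(\theta)=Aq(B\theta)$ with $A=\Delta/(s-1)$ and $AB^2=4\mu$. Here $q$ is given by Lemma \ref{example} for the initial step $4\mu\eta_{init}$ and the tolerance $\epsilon/(AB)$. This function belongs to the class, and its iterates are those of $q$ divided by $B$. Multiplying $\epsilon$ by a constant changes $\Gamma_s(\epsilon)$ by a bounded factor.
\end{proof}

\begin{remark}
In Lemma \ref{example}, \eqref{KL} holds on the whole line, and every critical value is attained at a critical point within distance $1$ of an iterate. So $s$ and $\phi(u)=4\sqrt u$ are also admissible with the conventions of \cite{bensaid}. Since $\min_k\eta_k=\eta_{init}$, the right side of \eqref{claimed} stays bounded as $\epsilon\to0$, while the left side does not. The cause is that \cite{bensaid} uses \eqref{jump} with the time step in the denominator. Lemma \ref{length} is a corrected form of that bound.

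The example must depend on $\epsilon$. For a single function, the transitions have total length at most $(2s-2)\operatorname{diam}\mathcal S$.
\end{remark}

\section{Conclusion}

The transitions between critical values affect the two bounds of \cite{bensaid} in opposite ways.
\begin{itemize}
\item They can be removed from the complexity. For every $\kappa_1L$-Lipschitz profile vanishing at $0$, memory Armijo and EIA are optimal among randomized first-order methods in unrestricted dimension, up to constant factors and their start-up cost. They need to know neither $L$ nor the profile.
\item They cannot be removed from the length. Under the assumptions of Theorem \ref{thlength}, the memory produces jumps of order $\Gamma_s(\epsilon)$, and no run is longer by more than a constant factor. By Lemma \ref{length}, a cap on the time step restores a bound independent of $\epsilon$.
\end{itemize}
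Our hard functions for the complexity have large dimension. We do not know whether Theorem \ref{lower} holds in some fixed dimension. The order of the worst-case length for $\lambda>1/2$ is also left open.

\end{document}
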